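# Limits of Identifying NIN-AND Tree Causal Models from Reinforcement Counts

Claude

*Autonomous unpublished manuscript*

**Abstract.** The topology of an NIN-AND tree over $n$ causes is determined by its pairwise causal interactions. Xiang, Li and Zhu found that a much shorter summary separates nearly all pairs of ten-cause topologies: the list recording how many other causes each cause reinforces. We determine how far this summary can be taken. Call the number of gates fed only by single causes the *width* of a tree. A tree of width at most two with a given list, if one exists, can be found in polynomial time. From width three on, deciding whether a list has a tree is NP-complete, and deciding whether a given tree is determined by its list is coNP-complete. Enumeration solves both problems in time $2^{O(n)}$, and under the Exponential Time Hypothesis neither can be solved in time $2^{o(n/\log n)}$. In graph terms, recognizing degree sequences of cographs is NP-complete, already for disjoint unions of three threshold graphs.

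## 1 Introduction

A conditional probability table in a Bayes net grows exponentially with the number $n$ of causes. An NIN-AND tree model [15] replaces the table by $n$ probabilities and a tree topology. The topology must still be obtained from an expert.

Xiang, Li and Zhu [16] proposed asking whether each pair of causes is reinforcing or undermining, and verified that the answers determine the topology for $n\le 10$. This is now known for every $n$ [17]. Their verification used a filter, Test 2, which compares only the sorted lists $\kappa$ of reinforcement counts. The filter was very effective: of 2671516 pairs of ten-cause trees, it separated all but 467.

This suggests improving their technique by asking for $n$ counts in place of $n(n-1)/2$ interactions. One would recover a tree from the counts, check whether another tree fits, and return to the expert only if one does. Both computations can be done by enumerating all topologies as in [16].

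We show that, under the Exponential Time Hypothesis (ETH), no algorithm for either computation beats enumeration by more than a factor $O(\log n)$ in the exponent. Our main construction (Theorem 2) converts a Boolean formula of size $m$ into a list of $O(m\log m)$ counts whose trees correspond one-to-one to the satisfying assignments. These trees all have width three, and the lower bounds follow (Theorem 3). For finding a tree, width three is the exact boundary unless P = NP (Theorem 1). We also show, unconditionally, that almost every tree shares its list with exponentially many others (Theorem 4).

## 2 Background

We use the terminology of [16]. A minimal NIN-AND tree for $n\ge2$ causes has one *root* per cause and a single *leaf*, which is the output of the *leaf gate*. Each gate has at least two inputs and is either *direct* or *dual*. A gate never feeds a gate of its own type. Below, *tree* means an unlabeled minimal NIN-AND tree, with either type of leaf gate.

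Two causes reinforce each other if their closest common gate is dual, and undermine each other if it is direct [16, Proposition 5].

**Def. 1** *The **reinforcement graph** $G(T)$ of a tree $T$ has the causes as vertices and the reinforcing pairs as edges. The **count list** $\kappa(T)$ is the sorted list of its degrees. We say that $T$ **realizes** $\kappa(T)$.*

Knowing which cause has which count excludes no further unlabeled tree, because any tree realizing the list can be root-labeled to agree with that knowledge.

A *cograph* is a graph with no induced path on four vertices. By the cotree theorem [3], $T\mapsto G(T)$ is a bijection from trees for $n$ causes to isomorphism classes of cographs on $n$ vertices, computable in polynomial time in both directions. If the leaf gate is direct, its inputs give the components of $G(T)$. If it is dual, vertices from different inputs are all adjacent.

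**Def. 2** *The **width** of $T$, and of $G(T)$, is the number of gates whose inputs are all roots. A tree of width one is a **chain**. Graphs with at most one vertex are assigned width one.*

A vertex is *universal* if it is adjacent to all others. A *threshold graph* [2] is a graph that can be emptied by repeatedly deleting an isolated or universal vertex. Proposition 1 collects the standard facts that we need.

**Proposition 1** *The isolated or universal vertices of $G(T)$ are the root inputs of the leaf gate. Adding or deleting such a vertex preserves being a cograph and preserves width. A tree $T$ is a chain iff $G(T)$ is a threshold graph.*

Proof: A cause is isolated or universal iff all gates on its path to the leaf have one type. By alternation, this means that the path has one gate. An induced four-vertex path contains no isolated or universal vertex, so adding one preserves being a cograph.

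For $n\ge3$, deleting a root input of the leaf gate either leaves that gate with at least two inputs, or removes it when its only other input comes from a gate. Neither case changes the width. For $n\le2$ the width is one throughout. The leaf gate of a chain always has a root input, so the last claim follows by induction. $\square$

We use ETH in the following form, which is equivalent to the usual one by sparsification [9]: no deterministic algorithm decides satisfiability of 3-CNF formulas with $m$ clauses in time $2^{o(m)}$.

## 3 Recovering Trees of Width Two

We begin with the case in which enumeration can be avoided. Let $I_1,I_2$ be intervals of integers, possibly empty, and let $D$ be a multiset of $|I_1|+|I_2|$ integers. A *fit* is a pair of threshold graphs $F_1,F_2$, with $|I_i|$ vertices in $F_i$, whose *shifted degrees* together form $D$. The shifted degree of a vertex of $F_i$ is its degree plus $\min I_i$.

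**Algorithm 1** *FitTwoChains($D,I_1,I_2$)*

```
1  while D is not empty,
2    if some Ii has an endpoint e outside the other interval,
3      if e is not in D, replace e by the opposite endpoint of Ii;
4    else set i = 1, and let e be an endpoint of I1, in D if possible;
5    if e is not in D, return false;
6    remove one copy of e from D;
7    remove from Ii the endpoint opposite to e;
8  return true;
```

The element of a singleton interval is opposite to itself. Theorem 1 shows that this procedure suffices for width two.

**Theorem 1** *Given a list $\kappa$, one can in polynomial time find a tree of width at most two that realizes $\kappa$, or report that there is none.*

Proof: We first show that FitTwoChains decides whether a fit exists. The shifted degrees of $F_i$ lie in $I_i$. The lower endpoint corresponds to isolated vertices and the upper endpoint to universal vertices. Deleting such a vertex, and removing the opposite endpoint from $I_i$, preserves all other shifted degrees. The operation can be reversed, so a successful execution yields a fit.

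Conversely, suppose that a fit exists. In line 2, if $e\in D$, then $e$ must belong to $F_i$. If $e\notin D$, the opposite endpoint must belong to $F_i$, which has an isolated or universal vertex. Line 4 is reached only when $I_1=I_2$. Some endpoint is then in $D$, and by symmetry we may assume that it belongs to $F_1$. Threshold graphs are closed under vertex deletion, so each iteration preserves the existence of a fit.

Now consider $\kappa$, and write $n$ for its current length. While it has an entry $0$ or $n-1$, delete that entry, and in the second case subtract one from the other entries. By Proposition 1 this preserves the answer, and a realization of the shorter list extends to one of the longer list. If the list becomes empty, we obtain a chain.

Otherwise the leaf gate of a realization has no root input. The width is then at most two iff this gate has exactly two inputs, both from chains. Try all positive sizes with $n_1+n_2=n$. Call FitTwoChains with $I_i=[0,n_i-1]$ for a direct leaf gate, and with $I_i=[n-n_i,n-1]$ for a dual one. The resulting fits are exactly the required realizations. $\square$

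## 4 Count Lists That Force Three Chains

A lower bound must control every tree that realizes a list. We construct lists whose trees are exactly the solutions of a numerical problem.

**Def. 3** *A **table problem** of height $h\ge1$ and bound $U$ consists of a multiset $X$ of $3h$ integers in $[0,U]$, and integer targets $0\le s_1\le\dots\le s_h\le 3U$ with the same total as $X$. A **solution** is an unordered triple of nondecreasing sequences of length $h$, called columns, which together use exactly $X$ and whose $t$-th entries sum to $s_t$ for every $t$.*

Put $N=2U+2h+2$. The *list of the table problem* has two kinds of entries.

- For each $x\in X$ it has a *high* entry $N+h-1-x$. These entries exceed $3h$.
- It has *low* entries from $\{1,\dots,h\}$, exactly $3N-s_t$ of which are at least $t$, for each $t$.

The low entries are well defined because $3N-s_t$ is positive and nonincreasing. The list has length $3h+3N-s_1=O(U+h)$.

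For a column $x_1\le\dots\le x_h$, define its *column graph* as follows. Take a clique $u_1,\dots,u_h$ and an ordered independent set of $N-x_1$ vertices, and join $u_t$ to the first $N-x_t$ of them. The graph is connected, since $u_1$ is universal. It is a threshold graph: delete $u_1$, then the newly isolated vertices, then $u_2$, and so on.

Proposition 2 shows that the list admits no unintended tree.

**Proposition 2** *Taking the disjoint union of the three column graphs is a bijection from solutions of a table problem to isomorphism classes of cographs whose degrees form its list. In particular, every tree realizing the list consists of three chains feeding a direct leaf gate.*

Proof: Start from a solution. In a column graph, $u_t$ has degree $N+h-1-x_t$, and exactly $N-x_t$ vertices of the independent set have degree at least $t$. The union therefore has the required degrees. Each column can be read from the high degrees of its component, so different solutions give nonisomorphic graphs.

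Now let $G$ be any cograph with these degrees, and call its vertices high or low accordingly. There are $3h$ high vertices, so each has a low neighbor. Let $K$ be a component containing a high vertex.

As a connected cograph, $K$ splits into nonempty sets $A$ and $B$ with all edges between them present. Name the sets so that $B$ contains a low vertex. Then $|A|\le h$ and $|B|\le N+h-1$. Hence any two high vertices $u,v\in K$ have at least
$$2(N+h-1-U)-(N+2h-1)=2h+1$$
common neighbors.

We claim that the sets of low neighbors of $u$ and $v$ are nested. If not, there are low vertices $a$ and $b$, with $a$ adjacent to $u$ but not $v$, and $b$ adjacent to $v$ but not $u$. Together they have at most $2h$ neighbors, so some common neighbor $c$ of $u$ and $v$ is adjacent to neither. One of the following cases applies.

- If $u,v$ are nonadjacent, then $a,u,c,v$ is an induced path.
- If $u,v$ are adjacent and $a,b$ are not, then $a,u,v,b$ is an induced path.
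- If $a,b$ are adjacent, then $b,a,u,c$ is an induced path.

Each case is impossible in a cograph, which proves the claim.

These nested sets are nonempty, so some low vertex is adjacent to every high vertex of $K$. Thus $K$ has at most $h$ high vertices.

Let $e_H$ and $e_L$ count the edges of $G$ with two high ends and with two low ends. Subtracting the sum of low degrees from the sum of high degrees gives
$$2e_H-2e_L=3h(N+h-1)-\sum_{x\in X}x-\sum_{t=1}^h(3N-s_t)=3h(h-1).$$
Each high vertex has at most $h-1$ high neighbors. So each has exactly $h-1$, and $e_L=0$. The high vertices therefore form three cliques of size $h$ in three different components. There is no other component, because every low vertex has a neighbor and that neighbor is high.

In each component, order the high vertices $u_1,\dots,u_h$ by decreasing sets of low neighbors, and write their degrees as $N+h-1-x_t$. The component is then the column graph of $x_1\le\dots\le x_h$, and the three columns use exactly $X$. A low vertex of the component has degree at least $t$ iff it is adjacent to $u_t$. The three numbers $N-x_t$ therefore sum to $3N-s_t$, so the columns form a solution. $\square$

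## 5 Running a Queue in a Table

Think of the three columns as heads moving along the number line and consuming $X$. A head communicates with those behind it through the numbers that it leaves. We make the two front heads maintain an array, and the rear head read a queue.

**Def. 4** *A **queue program** has an even number $\lambda\ge2$ of cells, initially zero, an initially empty first-in first-out queue, and steps $1,\dots,\tau$, where $\tau\ge\lambda$. The steps visit cells $1,\dots,\lambda$ cyclically. Step $t$ has a fixed **range** $R_t=\{r_t,r'_t\}\subseteq\{0,1,2,3\}$, possibly with $r_t=r'_t$, and a fixed type. If its cell contains $a$, it forms a value $v$ as follows.*

- ***Keep:*** *$v=a$.*
- ***Guess*** *(only for $t\le\lambda$): $v\in\{0,1\}$ is chosen freely, and $1-v$ is appended to the queue.*
- ***Push*** *(only for $t>\lambda$): $v=a$, and $v$ is appended to the queue.*
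- ***Pop:*** *the front item $b$ is removed from the queue, and $v=a+b$.*

*The cell then contains $0$ after a push, and $v$ otherwise. We require:*

1. *Pops and appends are equally many, and the $j$-th pop comes at least $\lambda+2$ steps after the $j$-th append.*
2. *Steps $t$ and $t+\lambda$ are never both pushes.*
3. *The last $\lambda$ ranges are singletons, and their elements sum to the number of guess steps.*

*A choice of guesses is **accepted** if $v\in R_t$ at every step $t$.*

Proposition 3 simulates a queue program with only linear overhead.

**Proposition 3** *From a queue program with $\tau$ steps, one can construct in polynomial time a table problem of height $\tau+1$ and bound $O(\tau)$ whose solutions correspond one-to-one to the accepted choices of guesses. The solution can be computed from the guesses in polynomial time.*

Proof: *Construction.* For $i\ge-2$, put $p(i)=\lfloor 3i/2\rfloor+3$. The values $p(i)$ are $0,1,3,4,6,7,\dots$, and none is $2$ modulo $3$. Also $p(i+\lambda)=p(i)+3\lambda/2$. The *token* at *site* $i$ with *offset* $o$ is the number $1000\,p(i)+o$. A token with offset $10$ is a *pad*.

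Let there be $q$ appends. Put $f_j=t$ if the $j$-th append is a guess at step $t$, and $f_j=t+\lambda$ if it is a push at step $t$. Let $\pi_j$ be the step of the $j$-th pop. Set $f_0=-1$, $\pi_0=0$ and $\pi_{q+1}=\tau+1$. Then $f_0<f_1<\dots<f_q$. For $1\le t\le\tau$, write $f(t)=f_j$ when $\pi_j\le t<\pi_{j+1}$. Requirement 1 gives
$$f(t)\le t-2. \tag{1}$$

The multiset $X$ consists of the following tokens.

- **(a)** Sites $-2$, $0$ and $\lambda$ each receive a *starter*, with offset $100$.
- **(b)** For $1\le t\le\lambda$, site $t$ receives a token with offset $0$. If step $t$ is a guess, it also receives one with offset $1$.
- **(c)** For $1\le t\le\tau-\lambda$, site $t+\lambda$ receives two tokens, with offsets $r_t$ and $r'_t$. If step $t$ is a push, it also receives a pad. For $\tau-\lambda<t\le\tau$, site $t+\lambda$ receives one token, with offset $r_t$.
- **(d)** For $0\le j\le q$, site $f_j$ receives $\pi_{j+1}-\pi_j-1$ further pads.

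By requirement 1, none of the last $\lambda$ steps is a push. So (b) and (c) supply $2\tau+q$ tokens, (d) supplies $\tau-q$, and $|X|=3\tau+3$.

Number the rows $0,\dots,\tau$. The target $s_0$ is the sum of the starters. For $t\ge1$, let $\alpha_t=1$ if step $t$ is not a pop, and let $\beta_t=1$ if $t>\lambda$ and step $t-\lambda$ is a push. In all other cases these indicators are zero. Put
$$s_t=1000\big(p(f(t))+p(t)+p(t+\lambda)\big)+r_t+r'_t+10\alpha_t+10\beta_t .$$

The targets increase, and $U=1000\,p(\tau+\lambda)+100$ is a valid bound. Each site occurs in the targets as often as it has tokens. The sum of all $\alpha_t+\beta_t$ is the number of pads. The offsets other than $10$ and $100$ total $\sum_t(r_t+r'_t)$, by requirement 3. Hence the targets and $X$ have equal totals, and we have a table problem.

*The rows of a run.* Given a run that respects the ranges, let row $0$ consist of the starters. For $t\ge1$, define row $t$ from the values $a,b,v$ of step $t$:

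| entry | site | offset |
|---|---|---|
| $x_t$ | $f(t)$ | $b$ for a pop, otherwise $10$ |
| $y_t$ | $t$ | $v$ for a guess, $10$ if $\beta_t=1$, otherwise $a$ |
| $z_t$ | $t+\lambda$ | $r_t+r'_t-v$ |

When its site has both range tokens, $z_t$ leaves behind the one with offset $v$.

Suppose that rows $0,\dots,t-1$ come from a run of $t-1$ steps that respects the ranges. Then the unused tokens have three properties.

- **(i)** All sites below $f(t)$ are exhausted. If step $t$ is a pop, site $f(t)$ holds one token whose offset is the front item $b$, and possibly pads. Otherwise it holds only pads, and at least one.
- **(ii)** If step $t$ is a guess, site $t$ holds offsets $0$ and $1$, and possibly pads. If $\beta_t=1$, it holds at least one pad. In all other cases it holds a single token, with offset $a$.
- **(iii)** Site $t+\lambda$ is untouched.

To see (i), note from (1) that $y$ and $z$ have passed every site up to $f(t)$. At a guess site, $y$ took $v$ and left $1-v$. At a push site, $z$ left $v$ and $y$ took a pad. Thus at site $f_j$ they left the $j$-th appended item (none if $j=0$) and the pads from (d). At other sites they left nothing. Column $x$ removes that item in row $\pi_j$, and those pads in rows $\pi_j+1,\dots,\pi_{j+1}-1$. This gives (i).

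For (ii), column $x$ has not reached site $t$. The only token removed there, apart from a starter, is $z_{t-\lambda}$ when $t>\lambda$. It left the value formed at step $t-\lambda$, which is $a$ unless that step was a push. Property (iii) is immediate.

*Every accepted run gives a solution.* By (i)–(iii), each row of the run uses available tokens. Each row meets its target, where we use that $a=0$ if $\beta_t=1$. The rows use $3\tau+3$ tokens, hence all of $X$. The columns are nondecreasing, since $x$ takes an item before the pads at its site. Different guesses give different middle columns.

*Every solution comes from an accepted run.* Sort each row of a solution as $x_t\le y_t\le z_t$. The three resulting sequences are still nondecreasing, since order statistics are monotone. The offsets in a row total at most $300$, so each row equation splits into an equation for sites and an equation for offsets. In particular, row $0$ consists of the starters.

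Assume that the rows before row $t$ come from a run respecting the ranges. By monotonicity, $x_t$ is the smallest unused token. By (i), it is the token displayed above.

Let $y_t$ and $z_t$ have sites $i$ and $i'+\lambda$. Monotonicity gives $i,i'\ge t-1$, and the equation for sites gives
$$p(i)+p(i')=2p(t).$$
Modulo $3$, the pair $(p(t-1),p(t))$ is $(0,1)$ or $(1,0)$. So $2p(t)-p(t-1)$ is $2$ modulo $3$ and is not a value of $p$. Hence neither $i$ nor $i'$ equals $t-1$. Since $p$ is strictly increasing, $i=i'=t$.

Put $b=0$ if the step is not a pop. The equation for offsets is
$$b+\operatorname{offset}(y_t)+\operatorname{offset}(z_t)=r_t+r'_t+10\beta_t.$$
The terms on the left other than pads total at most $9$, and $r_t+r'_t\le6$. So exactly $\beta_t$ of $y_t,z_t$ are pads.

If $\beta_t=1$, requirement 2 shows that site $t+\lambda$ has no pad, so $y_t$ is a pad. If $\beta_t=0$, then (ii) determines $y_t$, except at a guess, where we take its offset to be the guessed bit. In every case $z_t$ is not a pad and has offset $r_t+r'_t-v$. This offset lies in $R_t$, so $v\in R_t$. The induction is complete.

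Finally, (1) and $\lambda\ge2$ give $x_{t+1}<y_t$ and $y_{t+1}<z_t$. In the original solution, the column through $z_t$ must therefore continue through $z_{t+1}$, and the column through $y_t$ must continue through $y_{t+1}$. So its columns are exactly $x$, $y$ and $z$. $\square$

## 6 Encoding Boolean Formulas

A queue program can move and add values, but it cannot copy them. We therefore guess all the copies that we need and then check their consistency. Formulas are over $\wedge,\vee,\neg$, and size is the number of connectives and variable occurrences.

**Proposition 4** *From a formula of size $m\ge2$, one can construct in polynomial time a queue program with $O(m\log m)$ steps whose accepted choices of guesses correspond one-to-one to the satisfying assignments. The guesses can be computed from the assignment in polynomial time.*

Proof: *Constraints.* A *constraint* is a tuple of at most three literals, exactly one of which must be true. Eliminate $\vee$ by De Morgan's law. For each conjunction, with arguments represented by literals $A$ and $B$, introduce new variables $c,d_1,d_2,d_3$ and the constraints
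$$(\neg A,c,d_1),\qquad(\neg B,c,d_2),\qquad(d_1,d_2,d_3).$$
For each value of $(A,B)$ these have a unique solution, and in it $c=A\wedge B$. Let $c$ represent the conjunction. Add a one-literal constraint requiring the whole formula to be true.

Next, give each variable $w$ a separate copy $w_i$ for each of its occurrences, and link consecutive copies by $(w_i,\neg w_{i+1})$. Each variable now occurs between one and three times. The total number $\mu$ of occurrences is $O(m)$. Solutions correspond one-to-one to satisfying assignments.

*Tallies.* For each occurrence $o$, introduce two bits $g_o,g'_o$. They give four *items* $g_o,\,1-g_o,\,g'_o,\,1-g'_o$. We distribute the $M=4\mu$ items among sequences called *tallies*, and prescribe allowed values for every prefix sum.

1. For a variable $w$ with $k$ occurrences, form a tally of $2k$ items. For a positive occurrence $o$, put $g'_o$ in the first half and $1-g_o$ in the second. For a negative occurrence, do the reverse. For $1\le i\le k$, allow $\{0,i\}$ after $i$ items, and $\{i,k\}$ after $k+i$ items.
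2. For a constraint with $k$ literals, form a tally of its items $g_o$. Allow $\{0,1\}$ after $i<k$ items, and $\{1\}$ at the end.
3. For the same constraint, form a tally of its items $1-g'_o$. Allow $\{i-1,i\}$ after $i<k$ items, and $\{k-1\}$ at the end.

A tally of the first kind is respected iff its first half is constant and its second half has the opposite value. Take that constant as the value of $w$. The condition then says that $g_o$ and $g'_o$ both equal the literal at $o$. Given this, the other two tallies are respected iff their constraint holds.

Thus choices of the $2\mu$ bits that respect all tallies correspond one-to-one to satisfying assignments. Each tally has at most six items. Each allowed set has at most two elements, all in $\{0,1,2,3\}$. The final allowed sets are singletons, with total $2\mu$.

*The program.* Use $\lambda=2M$ cells, divided into two halves. A *lap* is a block of $\lambda$ steps visiting cells $1,\dots,\lambda$. Steps not specified below are keeps.

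In the first lap, guess the bits in cells $1,\dots,M/2$. In the fourth lap, pop their complements into cells $M/2+1,\dots,M$. The items now fill one half, and the other half is empty.

For disjoint sets of cells $S,S'$ of equal size, a *transfer* takes four laps. It pushes at the cells of $S$ in the first lap and pops at the cells of $S'$ in the fourth. It adds the content of the $i$-th cell of $S$ to the $i$-th cell of $S'$, and empties $S$.

Number the tallies. Rank the items from $0$ to $M-1$, first by position within their tally and then by tally number. Sort them by radix sort, taking the binary digits of the rank from least to most significant. For each digit, one transfer moves the items with digit $0$ to the beginning of the empty half. A second transfer moves the others to the rest of that half. After $2\lceil\log_2M\rceil$ transfers, the items are in rank order.

Now assign the tallies, in order, to cells of the empty half. For $i=1,\dots,6$, use one transfer to add the $i$-th item of every tally that has one to the cell of that tally. End with a lap of keeps.

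The types of all steps are independent of the guesses. At each step, we know in advance whether $v$ is the content of an empty cell, an item not yet added to its tally, or a particular prefix sum. Use the range $\{0\}$, $\{0,1\}$, or the allowed set of that prefix, respectively. The program then accepts exactly when all tallies are respected.

Requirements 1 and 2 hold because two laps of keeps follow each lap that appends. Requirement 3 holds because the final totals sum to $2\mu$. There are $O(\log M)$ laps, and hence $O(m\log m)$ steps. $\square$

## 7 Are NIN-AND Trees Count Differentiable?

Theorem 2 combines the three constructions. It shows that the trees which Test 2 cannot tell apart can encode the solutions of an arbitrary formula.

**Theorem 2** *From a Boolean formula of size $m\ge2$, one can construct in polynomial time a list $\kappa$ of length $O(m\log m)$ with the following properties.*

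1. *The trees realizing $\kappa$ correspond one-to-one to the satisfying assignments. The tree of an assignment is computable in polynomial time.*
2. *Every tree realizing $\kappa$ consists of three chains feeding a direct leaf gate, and so has width three.*

Proof: Proposition 4 gives a queue program with $O(m\log m)$ steps. Proposition 3 gives a table problem whose height and bound are $O(m\log m)$. Take its list and apply Proposition 2. $\square$

This leads to the lower bounds for elicitation by counts.

**Theorem 3** *For lists and trees over $n$ causes, the following hold.*

1. *Deciding whether a given list is realized by a tree is NP-complete.*
2. *Deciding whether a given tree $T$ is the only tree realizing $\kappa(T)$ is coNP-complete.*
3. *Counting the trees that realize a given list is #P-complete.*
4. *These three problems can be solved in time $2^{O(n)}$. Under ETH, none can be solved deterministically in time $2^{o(n/\log n)}$.*
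5. *Unless NP = RP, no polynomial-time algorithm finds the tree for every list that is realized by exactly one tree.*

*All five statements remain true when trees are restricted to width at most $w$, for any fixed $w\ge3$.*

Proof: A tree has a canonical encoding, obtained by recursively sorting the encodings of its subtrees. This encoding, the width and the count list are computable in polynomial time. Membership in NP, coNP and #P follows. Hardness in 1 and 3 is immediate from Theorem 2.

For 2, let $\varphi$ have variables $v_1,\dots,v_k$, and put
$$\varphi'=(v_0\wedge\varphi)\vee(\neg v_0\wedge\neg v_1\wedge\dots\wedge\neg v_k).$$
Apply Theorem 2 to $\varphi'$, and compute the tree $T$ of the all-false assignment. It is the only tree realizing $\kappa(T)$ iff $\varphi$ is unsatisfiable.

For 4, a tree has $O(n)$ nodes, so there are $2^{O(n)}$ unlabeled trees. Algorithm 3 of [16], followed by a choice of leaf gate type, lists them in time $2^{O(n)}$. This solves all three problems. Conversely, our reductions take a 3-CNF formula with $m$ clauses to an instance with $n=O(m\log m)$. Then $n/\log n=O(m)$, so time $2^{o(n/\log n)}$ would contradict ETH.

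For 5, run the supposed algorithm on the list of Theorem 2, stop it at its polynomial time bound, and check its output. This distinguishes formulas with exactly one satisfying assignment from formulas with none. Valiant and Vazirani [13] proved that doing so in polynomial time implies NP = RP.

Every tree realizing one of the constructed lists has width three, so the arguments also apply under the width restriction. $\square$

Theorem 3 concerns the worst case. Theorem 4 adds that the success of Test 2 on pairs of trees does not carry over to identifying a typical tree. Its proof is Schwenk's replacement argument [12], which Wang and Huang [14] applied to spectra of cographs.

**Theorem 4** *There is $\delta>0$ such that, for all sufficiently large $n$, all but a fraction $2^{-\delta n}$ of the trees for $n$ causes have a count list realized by at least $2^{\delta n}$ trees.*

Proof: A *shape* is a tree with its gate types forgotten, or a single root. For $n\ge2$, each shape gives two trees. Let $P$ be the shape for the disjoint union of a triangle and a three-vertex path. Let $Q$ be the shape for the disjoint union of a four-cycle and an edge. Both graphs have degrees $(1,1,2,2,2,2)$, so their complements also have equal degree lists.

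By a subtree we mean a gate with everything that feeds into it. Replacing a subtree of shape $P$ by one of shape $Q$, with the same type of final gate, preserves the count list. Distinct subtrees with six roots are disjoint, so we can remove all occurrences of $P$ in this way. Let $S_n$ count all shapes with $n$ roots, and let $A_n$ count those with no subtree $P$. Then there are at most $2A_n$ count lists.

Joining two shapes at a new gate gives $S_{i+j}\ge S_iS_j/2$. By Fekete's lemma, $S_n^{1/n}$ tends to a limit $1/\rho$. We have $0<\rho<1$, since $S_n=2^{O(n)}$ and $S_4=5$.

Let $S(x)$ and $A(x)$ be the generating functions, and write $E_F(x)=\exp\sum_{k\ge1}F(x^k)/k$ for the multiset construction [5]. A shape is a root or a multiset of at least two shapes. Hence
$$2S=x-1+E_S,\qquad 2A=x-x^6-1+E_A.$$
Differentiating the first equation gives $2S'>E_SS'$ on $(0,\rho)$. So $E_S(\rho)\le2$ and $S(\rho)$ is finite. Since $A_n\le S_n$ and $A_6<S_6$, we get $E_A(\rho)<2$.

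As $\rho^2<\rho$, the function
$$\Phi(x,y)=2y-x+x^6+1-\exp\Big(y+\sum_{k\ge2}A(x^k)/k\Big)$$
is analytic near $(\rho,A(\rho))$. It vanishes at that point, where $\partial\Phi/\partial y=2-E_A(\rho)>0$. By the implicit function theorem, $A$ continues analytically through $\rho$. A series with nonnegative coefficients is singular at its radius of convergence (Pringsheim's theorem [5]), so the radius of $A$ exceeds $\rho$.

Thus $A_n\le2^{-2\delta n}S_n$ for some $\delta>0$ and all large $n$. Lists with fewer than $2^{\delta n}$ realizations account for at most $2A_n2^{\delta n}\le2^{-\delta n}\cdot2S_n$ trees. $\square$

## 8 Remarks

Pairwise interactions determine an NIN-AND tree, and the tree can be computed from them efficiently [3, 17]. We have shown that both properties are lost when the interactions are summarized by the counts of [16], the second unless NP = RP. Finding a tree that fits the counts is easy up to width two and NP-hard from width three on. Under ETH, enumeration is optimal up to a logarithmic factor in the exponent.

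That factor arises from the sorting in Proposition 4, and we have not closed the gap that it leaves. The lower bounds are asymptotic and have large constants. They do not argue against using counts for ten or fewer causes, where enumeration is cheap.

The question of which degree sequences are realized within a given graph class is classical; see Rao's survey [11]. It has efficient answers for threshold graphs [10] and split graphs [7]. The closest hardness results that we know concern directed acyclic graphs [8] and second order degree sequences [4]. We know of no earlier hardness result for ordinary degree sequences of cographs. Theorem 2 gives NP-hardness, and the same ETH bound, for every class of cographs containing all disjoint unions of three threshold graphs. The trivially perfect graphs are one such class.

Several ingredients have earlier sources. Algorithm 1 extends the usual peeling of a threshold degree sequence [10] to two graphs. The table problem is a monotone relative of numerical matching with target sums, and the constraints in Section 6 are those of one-in-three satisfiability [6]. Viewing the division of a sequence among several readers as a queue computation is an idea used by Buss and Soltys [1] for unshuffling strings. The method of Theorem 4 is that of [12, 14]. The new steps are the forcing of three chains in Proposition 2 and the linear-size simulation in Proposition 3.
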